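# Multiple-Choice Disjunctions versus Split Cuts for the Simple Plant Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two kinds of disjunction have been used to design separation algorithms for the *Simple Plant Location Problem*: split disjunctions, which are infinite in number, and multiple-choice disjunctions, of which there is one per client. For non-negative costs, we determine how many rounds of each kind are needed, in the worst case, to come within a factor $1+\varepsilon$ of the lower bound given by one round of the other.

To match one round of split cuts on the facility variables, $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$ multiple-choice rounds are necessary and sufficient. To match one multiple-choice round, with $m$ facilities and fixed $\varepsilon<1$, one needs $(1+o(1))\log_2 m$ rounds of split cuts on all variables, or $\Theta(\log m)$ rounds on the facility variables, and these numbers suffice. Indeed, there are instances on which one multiple-choice round gives the optimal value, whereas $\log_2 m-O(\log\log m)$ rounds of split cuts give only a fraction $1/2+o(1)$ of it.

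**Keywords:** facility location; disjunctive programming; split cuts

## 1 Introduction

An instance of the *Simple Plant Location Problem* (SPLP) consists of a set $I$ of $m$ facilities, a set $J$ of $n$ clients, opening costs $f_i\ge0$ and assignment costs $c_{ij}\ge0$. One seeks the cheapest way to open facilities and serve every client from an open one. In the formulation of Balinski [3], one minimises $\sum_{i,j}c_{ij}x_{ij}+\sum_i f_iy_i$ over the integer points of

$$R=\Big\{(x,y):\ \sum_{i\in I}x_{ij}=1\ \ (j\in J),\quad 0\le x_{ij}\le y_i\le1\ \ (i\in I,\ j\in J)\Big\}.$$

It is enough to require integrality of the *facility variables* $y$.

Galli, Letchford and Miller [12] obtained separation algorithms for the SPLP from two kinds of disjunction. The first is

$$\big(y(S)\le k\big)\ \vee\ \big(y(S)\ge k+1\big),\tag{1}$$

where $S\subseteq I$ and $k\in\mathbb Z$. This is a *split* disjunction on the facility variables. The second is the *multiple-choice* disjunction for a client $j$:

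$$(x_{1j}=1)\ \vee\ \cdots\ \vee\ (x_{mj}=1).\tag{2}$$

All $n$ disjunctions (2) can be processed in polynomial time. There are exponentially many disjunctions (1), however, and the algorithm in [12] must be given the set $S$.

In [12], the two kinds are applied to different families of inequalities. We ask how well each can do the work of the other, and answer the question in both directions.

* About $\varepsilon^{-1}\log\varepsilon^{-1}$ rounds of (2) capture all split cuts on the facility variables, up to a factor $1+\varepsilon$ in $y$ and with no change in $x$ (Theorem 1). This order is best possible, logarithm included, even for matching the bound from a single disjunction (1) (Theorem 2).
* One round of (2) is implied by $\lceil\log_2m\rceil$ rounds of split cuts on all variables, and is approximated, for fixed $\varepsilon$, by $O(\log m)$ rounds on the facility variables (Theorem 3). With only $\log_2m-O(\log\log m)$ rounds, even on all variables, one can lose a factor $2-o(1)$ (Theorem 4).

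Section 2 reviews related work, and Section 3 gives definitions and three lemmas. Sections 4 and 5 treat the two directions, and Section 6 lists some open questions.

We write $P(m,n)$ for the integer hull of $R$, $y(S)$ for $\sum_{i\in S}y_i$, and $x(S:j)$ for $\sum_{i\in S}x_{ij}$. A point $(x,y)$ is often called $v$, and $\mathrm{val}(Q)$ is the minimum cost over a set $Q\subseteq R$. Inequalities and minima involving vectors are componentwise.

## 2 Literature Review

### 2.1 Disjunctions for the SPLP

Disjunctive cuts go back to Balas [2], and split cuts to Cook *et al.* [7]. Separating split cuts is strongly $\mathcal{NP}$-hard in general [6]. Letchford [15] used disjunctions to separate over superclasses of known combinatorial inequalities.

For the SPLP, it is shown in [12] that every *aggregated mixed-integer rounding* (AMIR) inequality follows from a disjunction (1), and that every replicated circulant inequality follows from a disjunction (2). The AMIR inequalities dominate the odd cycle, circulant and $(p,q)$ inequalities. See [11, 13] for later work on facets and separation.

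### 2.2 Comparing closures

The closest results concern Chvátal–Gomory cuts, which are special split cuts. Bienstock & Zuckerberg [4] showed that, for set covering and fixed $\varepsilon$, an LP of polynomial size comes within $1+\varepsilon$ of the bound from any fixed number of rounds of those cuts. Mastrolilli [16] and Fiorini *et al.* [10] gave simpler constructions, and Eisenbrand *et al.* [9] treat packing problems.

The operator of [10], applied to the clauses of a set covering instance, is the analogue of a round of (2). It needs only $O(1/\varepsilon)$ rounds to approximate the Chvátal–Gomory closure. We will see that this rate does not extend to split cuts.

Bodur *et al.* [5] proved that, for well-behaved covering polyhedra, a round of split cuts at most doubles the bound. The split rank is therefore at least the logarithm of the integrality gap. The instances in Section 5 have gap at most two, so they require a different argument. Dey [8] gave logarithmic lower bounds on the number of split rounds needed to derive certain intersection cuts exactly. Our lower bound also excludes approximate derivations.

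## 3 Preliminaries

### 3.1 The closures

Let $Q\subseteq R$ be compact and convex. For $j\in J$, $U\subseteq I$ and $\pi\in\mathbb Z^{mn+m}$, define

$$\begin{aligned}
Q\langle j\rangle&=\mathrm{conv}\{v\in Q:\ x_{ij}\in\{0,1\}\text{ for all }i\in I\},\\
Q[U]&=\mathrm{conv}\{v\in Q:\ y_i\in\{0,1\}\text{ for all }i\in U\},\\
Q^\pi&=\mathrm{conv}\{v\in Q:\ \pi\cdot v\in\mathbb Z\}.
\end{aligned}$$

The set $Q^\pi$ is the result of imposing all split cuts with direction $\pi$. Indeed, suppose that $v$ is a convex combination of points $v'\in Q$ satisfying

$$\big(\pi\cdot v'\le\lfloor\pi\cdot v\rfloor\big)\ \vee\ \big(\pi\cdot v'\ge\lfloor\pi\cdot v\rfloor+1\big).\tag{3}$$

Averaging the points on each side, and moving the averages towards $v$, shows that $v\in Q^\pi$. The converse is immediate.

We define $\mathcal M(Q)=\bigcap_jQ\langle j\rangle$ and $\mathcal S_*(Q)=\bigcap_\pi Q^\pi$. The set $\mathcal S(Q)$ is defined like $\mathcal S_*(Q)$, using only those $\pi$ that are supported on the facility variables. Applying these operators $t$ times to $R$ gives sets $\mathcal M^t$, $\mathcal S_*^t$ and $\mathcal S^t$. They all contain $P(m,n)$, and $\mathcal S_*^t\subseteq\mathcal S^t$.

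We say that $Q$ *$\varepsilon$-dominates* $Q'$ if

$$(x,y)\in Q\quad\Longrightarrow\quad\big(x,\ \min\{1,(1+\varepsilon)y\}\big)\in Q'.$$

In that case $\mathrm{val}(Q')\le(1+\varepsilon)\,\mathrm{val}(Q)$ for all non-negative costs.

### 3.2 Three lemmas

For $i\in I$ and $C\subseteq J$, the *opening map* $\omega_{i,C}$ sets $y_i$ to 1 and assigns each client in $C$ entirely to $i$. A compact convex set $Q\subseteq R$ is *stable* if every opening map sends $Q$ into itself. Taking $C=\emptyset$ and using convexity, we see that a stable set is closed under increasing $y$ within $[0,1]^m$.

The first two lemmas rest on setting coefficients of $\pi$ to zero, a device also used in [5].

**Lemma 1** *The set $R$ is stable. If $Q$ is stable, then so are $Q\langle j\rangle$, $Q[U]$, $\mathcal M(Q)$, $\mathcal S(Q)$ and $\mathcal S_*(Q)$.*

**Proof.** An opening map $\omega$ sends $R$ into itself. It is affine, and it only replaces some coordinates with 0 or 1. This deals with $R$, $Q\langle j\rangle$, $Q[U]$ and $\mathcal M(Q)$. Given $\pi$, let $\pi'$ be obtained by zeroing the coefficients of the replaced coordinates. Then $\pi\cdot\omega(v)-\pi'\cdot v$ is an integer constant, so $\omega$ sends $Q^{\pi'}$ into $Q^\pi$. This deals with the split closures. □

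An individual set $Q^\pi$ need not be stable. The next lemma gets around this.

**Lemma 2** *Let $Q$ be stable and $(x,y)\in R$. Suppose that, for every $\pi$, there is some $y'\le y$ with $(x,y')\in Q^\pi$. Then $(x,y)\in\mathcal S_*(Q)$. If the hypothesis holds for every $\pi$ supported on the facility variables, then $(x,y)\in\mathcal S(Q)$.*

**Proof.** Fix $\pi$, and let $Y=\{y'':(x,y'')\in Q^\pi\}$, a compact convex set. Given $d\in\mathbb R^m$, let $O=\{i:d_i>0\}$, and obtain $\pi'$ from $\pi$ by zeroing the coefficients of $y_i$ for $i\in O$. Take $(x,y')\in Q^{\pi'}$ with $y'\le y$, and raise $y'_i$ to 1 for all $i\in O$. As in Lemma 1, the resulting vector $y''$ lies in $Y$. It also satisfies $d\cdot y''\ge d\cdot y$. So no hyperplane separates $y$ from $Y$, and $y\in Y$. □

The third lemma says that a small fractional assignment can be added to a point of a stable set at little extra cost. Its proof uses the single-item case of the sequential rounding rule of Alaei [1].

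**Lemma 3** *Let $Q$ be stable, $(x,y)\in Q$ and $0<\delta<1$. Let $0\le a_{ij}\le b_i$ for all $i,j$, and suppose that $\alpha_j:=\sum_ia_{ij}\le\delta$ for all $j$. Then $Q$ contains a point $(x',y')$ with*

$$x'_{ij}=(1-\alpha_j)x_{ij}+a_{ij},\qquad y'\le y+b/(1-\delta).$$

**Proof.** Let $p_i=\min\{1,b_i/(1-\delta)\}$. Starting from $(x,y)$, do the following for $i=1,\ldots,m$. Independently with probability $p_i$, apply a map $\omega_{i,C}$. Each client $j$ that has not yet been moved is put in $C$ with probability

$$\frac{a_{ij}}{p_i\big(1-\sum_{i'<i}a_{i'j}\big)},$$

which is read as 0 if $a_{ij}=0$. This is at most 1, since the denominator is at least $b_i$ if $p_i<1$, and at least $a_{ij}$ if $p_i=1$. By induction on $i$, client $j$ is moved to $i$ with probability $a_{ij}$. The mean of the final point is as required. □

## 4 Simulating Split Cuts with Multiple-Choice Disjunctions

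We prove the upper bound on the number of rounds in Subsection 4.1, and the matching lower bound in Subsection 4.2.

### 4.1 An upper bound

Fix $\pi$ supported on the facility variables, and let $U=\{i:\pi_i\ne0\}$. For $v=(x,y)\in R$, define

$$W=\{i\in U:y_i<1\},\qquad\mu=y(W),\qquad\eta=\max_jx(W:j).$$

Note that $\eta\le\mu$. Call $v$ *$\lambda$-good* if $R^\pi$ contains a point $(x,y')$ with $y'\le\lambda y$. Convex combinations of $\lambda$-good points are $\lambda$-good.

The next lemma shows that $v$ is good if $\mu$ is large, or if no client relies heavily on $W$.

**Lemma 4** *Let $v\in R$, $0<\delta\le1/2$ and $\lambda>1$.*

*(a) If $\eta\le\delta$, then $v$ is $(1+2\delta)$-good.*

*(b) If $4\le\mu\le1/\delta$ and $\eta\le\delta\mu/4$, then $v$ is $(1+\delta)$-good.*

*(c) If $\mu\ge1/(\lambda-1)$ and $y_i\le1/\lambda$ for all $i\in W$, then $v$ is $\lambda$-good.*

**Proof.** (a) Set all variables of the facilities in $W$ to zero. For $i\notin W$, divide $x_{ij}$ by $1-x(W:j)$ and replace $y_i$ with $\min\{1,y_i/(1-\delta)\}$. This gives a point of $R[U]$. Apply Lemma 3 to it, with $a$ and $b$ equal to the parts of $x$ and $y$ that were removed. We obtain $(x,y')\in R[U]\subseteq R^\pi$ with $y'\le y/(1-\delta)\le(1+2\delta)y$.

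(b) For $i\in W$, let $\hat y_i=\min\{y_i,1/2\}$. Then $\hat y(W)\ge\mu/2$, and $x_{ij}\le\hat y_i$ because $\eta\le1/4$. Let $e_i$ be the sign of $\pi_i$ for $i\in W$, let $e_i=0$ otherwise, and put $d_j=\sum_ie_ix_{ij}$. For $|\gamma|\le2/\mu$, define

$$x_{ij}(\gamma)=(1+\gamma e_i-\gamma d_j)\,x_{ij},\qquad
y_i(\gamma)=\begin{cases}(1+\gamma e_i+\delta/2)\,\hat y_i&(i\in W),\\ \min\{1,(1+\delta/2)y_i\}&(i\notin W).\end{cases}$$

The assignment equations hold by the choice of $d_j$. Since $|\gamma|\le1/2$ and $|\gamma d_j|\le\delta/2$, the other constraints of $R$ hold as well.

Now $\pi\cdot y(\gamma)$ is affine in $\gamma$, with slope $\sum_{i\in W}|\pi_i|\hat y_i\ge\mu/2$. It therefore takes an integer value in each of the ranges $[-2/\mu,0]$ and $[0,2/\mu]$. Hence $(x,y(0))\in R^\pi$.

(c) Multiply the $y_i$ with $i\in W$ by arbitrary factors in $[1,\lambda]$. The point stays in $R$, and $\pi\cdot y$ ranges over a closed interval of length at least $(\lambda-1)\mu\ge1$. So it takes an integer value. □

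This yields a crude bound, analogous to the factor two of [5].

**Lemma 5** *If $(x,y)\in R$, then $(x,\min\{1,3y\})\in\mathcal S^1$.*

**Proof.** Fix $\pi$, and raise to 1 every $y_i>1/3$. If now $\mu\ge1/2$, use Lemma 4(c) with $\lambda=3$. Otherwise $\eta\le1/2$, and we use Lemma 4(a) with $\delta=1/2$. Either way, $R^\pi$ contains a point $(x,y')$ with $y'\le\min\{1,3y\}$. Apply Lemma 2. □

When Lemma 4 does not apply, a multiple-choice disjunction reduces $\mu$ geometrically, on average. Exhausting a set of small mass by conditioning is familiar from the study of lift-and-project hierarchies (e.g., [14]). Part (b) of the lemma is what gives the optimal rate.

**Theorem 1** *Let $0<\varepsilon\le1$ and $t=\lceil(112/\varepsilon)\ln(7/\varepsilon)\rceil$. Then $\mathcal M^t$ $\varepsilon$-dominates $\mathcal S^1$, for all $m$ and $n$.*

**Proof.** Let $\delta=\varepsilon/7$, so that $t\ge16\delta^{-1}\ln\delta^{-1}$. Take $v=(x,y)\in\mathcal M^t$ and fix $\pi$. By Lemma 2, it suffices to show that $v$ is $(1+7\delta)$-good.

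To *round* a point is to raise to 1 every $y_i>1/(1+\delta)$. This preserves membership of any stable set. Call a point *terminal* if

$$\mu\ge1/\delta\quad\text{or}\quad\eta\le\delta\max\{1,\mu/4\}.$$

By Lemma 4, a rounded terminal point is $(1+2\delta)$-good.

We define random points $v_0,\ldots,v_t$. The point $v_0$ is obtained by rounding $v$. If $v_\tau$ is terminal, then $v_{\tau+1}=v_\tau$. Otherwise, choose a client $j$ that attains $\eta$ at $v_\tau$. Write $v_\tau\in\mathcal M^{t-\tau}$ as a convex combination of points of $\mathcal M^{t-\tau-1}$ that satisfy (2) for $j$. Draw one of them according to its weight, and round it to get $v_{\tau+1}$.

In such a step, no facility enters $W$. With probability $\eta$, client $j$ is assigned to a member of $W$, which then has value 1 and leaves $W$. So the expected new value of $\mu$ is at most $\mu-\eta\le(1-\delta/4)\mu$.

It follows that the expectation of $\mu(v_\tau)\cdot\mathbf 1[v_\tau\text{ is not terminal}]$ shrinks by a factor $1-\delta/4$ in each step. Non-terminal points satisfy $\delta<\mu<1/\delta$. Hence the probability $\rho$ that $v_t$ is not terminal satisfies

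$$\rho\le\delta^{-2}(1-\delta/4)^t\le\delta^2.$$

The mean of $v_t$ has the form $(x,\bar y)$. The function $\min\{1,(1+\delta)y_i\}$ is concave, is unchanged by rounding, and is at least $y_i$. Therefore $\bar y\le(1+\delta)y$.

It remains to absorb the non-terminal outcomes. Write

$$(x,\bar y)=(1-\rho)(x^1,y^1)+\rho\,(x^2,y^2),$$

where $(x^1,y^1)$ is $(1+2\delta)$-good and $(x^2,y^2)\in R$. We have two points of $R^\pi$:

* a point $(x^1,y')$ with $y'\le(1+2\delta)y^1$;
* a point $\big((1-\delta)x^1+\delta x^2,\ y''\big)$ with $y''\le3y^1+\delta y^2/(1-\delta)$.

The second comes from Lemma 5, followed by Lemma 3 with $Q=\mathcal S^1$ and $(a,b)=\delta(x^2,y^2)$. Combine the two points with weights $1-\rho/\delta$ and $\rho/\delta$. The result has assignment part $x$. Since $\rho\le\delta^2$ and $\delta\le1/7$, its facility part is at most

$$(1+4\delta)y^1+\frac{\rho\,y^2}{1-\delta}\ \le\ (1+5\delta)\bar y\ \le\ (1+7\delta)y.\qquad\square$$

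By the theorem of Balas [2] on unions of polytopes, $\mathcal M^t$ has an explicit extended formulation of size $(mn)^{O(t)}$. So the need to fix $S$ in [12] can be removed, at the price of a factor $1+\varepsilon$.

**Corollary 1** *For fixed $\varepsilon>0$, there is a polynomial-time algorithm that takes a rational point $(x,y)\in R$ and does one of two things. It either finds a valid inequality for $P(m,n)$ violated by $(x,y)$, or certifies that $(x,\min\{1,(1+\varepsilon)y\})$ satisfies every split cut on the facility variables, including every AMIR inequality.*

### 4.2 A matching lower bound

The logarithm in Theorem 1 comes from a coupon-collector effect. In the instance below, about $k$ open facilities must be discovered by branching on clients. When $\nu$ of them remain, a round discovers one with probability at most $\nu/k$.

**Theorem 2** *For every sufficiently small $\varepsilon>0$, there is an SPLP instance on which the bound given by a single disjunction (1) exceeds $(1+\varepsilon)\,\mathrm{val}(\mathcal M^t)$ for all $t\le\frac1{70}\varepsilon^{-1}\ln\varepsilon^{-1}$.*

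**Proof.** Let $k$ be large, $r=\lceil\ln k\rceil$ and $q=2r$. The clients form two sets, $T$ and $T'$, with $|T|=(10k+1)r$ and $|T'|=8kr$. The facilities also form two sets:

* $S$ has a facility of cost 1 for each $q$-element subset of $T$, *adjacent* to the clients in that subset;
* $S'$ has a facility of cost $1/r$ for each pair in $T\times T'$, adjacent to those two clients.

Let $c_{ij}$ be 0 for adjacent pairs and 1 otherwise.

*The bound from (1).* Take a point of $R$, and let $\xi$ be the sum of $x_{ij}$ over non-adjacent pairs. Summing the assignment equations over $T'$ and over $T$ gives

$$y(S')+\xi\ge8kr,\qquad q\,y(S)+y(S')+\xi\ge(10k+1)r.$$

The cost is at least $y(S)+(y(S')+\xi)/r$. So it is at least $y(S)+8k$, and at least $10k+1-y(S)$. On both sides of (1), it is therefore at least $9k+1$.

*A family of points.* A *state* is a set of open facilities, no two adjacent to the same client. Suppose that it contains $k-\nu$ members of $S$ and $8kr-\sigma$ members of $S'$, where $\nu\ge0$ and $\sigma\ge4kr$. Then it leaves $(\nu+\frac12)q+\sigma$ clients of $T$ and $\sigma$ clients of $T'$ uncovered. Call a facility *available* if all clients adjacent to it are uncovered.

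The point $(x,y)$ of the state is defined as follows. Open facilities have $y_i=1$. A total of $\nu+\frac12$ is spread evenly over the available members of $S$, and a total of $\sigma$ over the available members of $S'$. For adjacent pairs, $x_{ij}=y_i$. All other variables are zero. By symmetry and the counts above, the point lies in $R$.

Put $h(\nu,\tau)=\big(1-(1-1/k)^\tau\big)^\nu$, with $0^0=1$. We claim that

$$\big(x,\ \min\{1,\ y+h(\nu,\tau)\mathbf 1\}\big)\in\mathcal M^\tau\qquad\text{whenever }\sigma\ge4kr+\tau.\tag{4}$$

We use induction on $\tau$. The case $\tau=0$ is clear. If $\nu=0$, then every facility is open in (4), so the point lies in $P(m,n)$. Suppose that $\tau,\nu\ge1$, and fix a client $j$. We must show that the point lies in the stable set $\mathcal M^{\tau-1}\langle j\rangle$. If $j$ is covered, this follows from the induction hypothesis, since $h$ increases with $\tau$.

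If $j$ is uncovered, open one available facility adjacent to $j$, choosing $i$ with probability $y_i$. The point of the new state has mean $(x,y)$. To see this, note that each facility adjacent to $j$ keeps its mean, and that $y(S)$ and $y(S')$ do not change. The other available members of $S$ have equal means by symmetry, as do the other available members of $S'$.

The probability that $\nu$ decreases is at most $(\nu+\frac12)q/\sigma\le\nu/k$. Writing $a=1-(1-1/k)^{\tau-1}$, the mean of $h(\cdot,\tau-1)$ at the new state is therefore at most

$$a^\nu+\frac\nu k\,a^{\nu-1}(1-a)\ \le\ \Big(a+\frac{1-a}k\Big)^\nu\ =\ h(\nu,\tau).$$

Averaging the points given by the induction hypothesis, and then increasing $y$, proves (4).

*The bound from (2).* Apply (4) to the empty state, with $t=\lfloor\frac12(k-1)\ln k\rfloor\le4kr$. We have $(1-1/k)^t\ge k^{-1/2}$, so $h(k,t)\le e^{-\sqrt k}$. Since $m=e^{O(\ln^2k)}$, it follows that, for large $k$,

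$$\mathrm{val}(\mathcal M^t)\le9k+\tfrac12+m\,e^{-\sqrt k}\le9k+\tfrac23.$$

The ratio between the two bounds thus exceeds $1+1/(30k)$. Take $k=\lfloor1/(30\varepsilon)\rfloor$, which gives $t=(\frac1{60}-o(1))\,\varepsilon^{-1}\ln\varepsilon^{-1}$. □

The points above use only adjacent pairs, so the proof also applies to the underlying set covering instance. There, the operator of [10] needs $\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$ rounds to approximate the split closure, against $O(\varepsilon^{-1})$ for the Chvátal–Gomory closure.

## 5 Simulating Multiple-Choice Disjunctions with Split Cuts

We now reverse the roles. Subsection 5.1 gives upper bounds, Subsection 5.2 describes the hard instances, and Subsection 5.3 proves the lower bound.

### 5.1 Upper bounds

Part (a) of the next theorem is the standard binary encoding of a multiple-choice constraint (see, e.g., [17]).

**Theorem 3** *(a) If $s=\lceil\log_2m\rceil$, then $\mathcal S_*^s\subseteq\mathcal M^1$.*

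*(b) If $0<\varepsilon\le1$ and $s=\lceil200\,\varepsilon^{-2}\ln(5m/\varepsilon)\rceil$, then $\mathcal S^s$ $\varepsilon$-dominates $\mathcal M^1$.*

**Proof.** Fix a client $j$.

(a) Label the facilities with distinct strings of $s$ bits, and let $S_\ell$ contain those whose $\ell$th bit is 1. A point of $\mathcal S_*^\ell$ is a convex combination of points of $\mathcal S_*^{\ell-1}$ with $x(S_\ell:j)\in\{0,1\}$. These values are extreme, so they persist in further decompositions. After $s$ steps, we have points of $R$ that satisfy (2).

(b) Let $\delta=\varepsilon/5$, $K=\delta^{-2}$ and $(x,y)\in\mathcal S^s$. The set $U=\{i:x_{ij}>\delta y_i\}$ satisfies $y(U)\le1/\delta$. We take up to $s$ random steps. Let $F$ contain the members of $U$ that are fractional at the current point. Stop if $F$ is empty or the current value of $y(U)$ exceeds $K$. Otherwise, let $S$ contain the $\lceil|F|/(4K)\rceil$ members of $F$ with the smallest values. Decompose the current point into points of the preceding closure with $y(S)\in\mathbb Z$, and draw one according to its weight.

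If $|S|=1$, its member leaves $F$. Otherwise $|S|\le|F|/(2K)$, so $y(S)\le1/2$, and all of $S$ leaves $F$ with probability at least $1/2$. The probability that neither stopping condition holds after $s$ steps is therefore at most $m(1-1/(8K))^s\le\delta$. By Markov's inequality, we finish with $y(U)>K$ with probability at most $\delta$.

Hence $(x,y)$ is a convex combination of a point of $R[U]$ and a point of $R$, the latter with weight at most $2\delta$. Lemma 3 gives $(x,y')\in R[U]$ with $y'\le y/(1-2\delta)$.

Decompose $(x,y')$ into points that are integral on $U$. To each such point $(x'',y'')$, apply one of the maps $\omega_{i,\{j\}}$, choosing $i$ with probability $x''_{ij}$. This preserves the mean of $x$, and that of $y_i$ for $i\in U$. For $i\notin U$, it raises the mean of $y_i$ by at most $x_{ij}\le\delta y_i$. Since $1/(1-2\delta)+\delta\le1+\varepsilon$ and $R\langle j\rangle$ is stable, the result follows. □

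### 5.2 Instances based on Latin squares

Take any Latin square of order $N\ge2$. There are $m=3N$ facilities: the set $A$ of $N$ *symbols*, each of cost $N$, and the set $B$ of $2N$ *lines* (rows and columns), each of cost 1. The clients are the $N^2$ *cells* and one further client $j_0$.

A cell is adjacent to its two lines and to every symbol *except* its own. The client $j_0$ is adjacent to all symbols. Let $c_{ij}$ be 0 for adjacent pairs and $2N$ otherwise.

**Lemma 6** *For this instance, $\mathrm{val}(\mathcal M^1)=\mathrm{val}(P(m,n))=2N$.*

**Proof.** Opening any two symbols gives a solution of cost $2N$. Now take a point of $R$ that satisfies (2) for $j_0$. If $j_0$ is assigned to a line, the cost is at least $2N$. Suppose that it is assigned to a symbol $a$, so that $y_a=1$. Each line contains exactly one of the $N$ cells with symbol $a$. Summing their assignment equations gives

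$$N\,y(A\setminus\{a\})+y(B)+\xi\ge N,$$

where $\xi$ is the sum of $x_{ij}$ over non-adjacent pairs. The cost is again at least $2N$. □

We will also use a simple test for membership of the integer hull.

**Lemma 7** *If $(x,y)\in R$, $y(A)=1$ and $y_b\in\{0,1\}$ for all $b\in B$, then $(x,y)\in P(m,n)$.*

**Proof.** Open the lines with $y_b=1$, together with one symbol $a$, chosen with probability $y_a$. Assign each client $j$ to $a$ with probability $x_{aj}/y_a$. Otherwise assign it to a line $b$, with probability proportional to $x_{bj}$. The second case has total probability $x(B:j)$, so the mean is $(x,y)$. □

### 5.3 The lower bound

The idea is to spread one unit of $y$ over a large set $G$ of symbols, so that each cell needs very little help from its lines. A split disjunction has only two sides, so it can be answered by cutting $G$ into two parts. It may also spoil a few lines, cells and symbols, and we must keep track of these.

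Fix an integer $s\ge1$ and a number $0<\beta\le1/4$. A *state* now consists of a non-empty set $G\subseteq A$, a set $Z\subseteq B$ of closed lines, and a set $F_a$ of cells for each $a\in G$. We require that no cell with its symbol in $G$ has both of its lines in $Z$.

A cell is *intact* if neither of its lines is in $Z$. It is *live for* $a\in G$ if it is intact, is not in $F_a$, and has a symbol other than $a$. For each $a\in G$, define a fractional assignment $x^a$ as follows:

* a cell with symbol $a$ is shared equally among its lines outside $Z$;
* a cell that is live for $a$ sends $\beta$ to each of its lines, and $1-2\beta$ to $a$;
* every other client is assigned to $a$.

For $z>0$, the point $v(z)$ of the state has $x=|G|^{-1}\sum_{a\in G}x^a$. It has $y_a=1/|G|$ for $a\in G$, $y_b=\min\{1,z\}$ for $b\in B\setminus Z$, and $y_i=0$ otherwise. By Lemma 7, $v(1)\in P(m,n)$. Finally, put

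$$L=3s^2/\beta^3,\qquad z_h(g)=(4h+1)\beta+(2^{h+1}-1)L/g.$$

**Proposition 1** *Let $0\le h\le s$. If a state satisfies $|Z|\le(s-h)/\beta$, and $|F_a|\le(s-h)/(4\beta^3)$ for all $a\in G$, then $v\big(z_h(|G|)\big)\in\mathcal S_*^h$.*

**Proof.** We use induction on $h$. The case $h=0$ holds because $x_{bj}\le\beta+1/|G|$ for every line $b$.

Suppose that the result holds for some $h<s$, and take a state that meets the conditions for $h+1$. Write $g=|G|$, $z=z_h(g)$ and $z^+=z_{h+1}(g)\ge z+4\beta$. If $z^+\ge1$, then $v(z^+)\in P(m,n)$. So assume that $z^+<1$, which implies $g>L\ge1/\beta\ge4$.

Let $Q=\mathcal S_*^h$. It is stable, and it contains both $v(z)$ and $P(m,n)$. Fix $\pi$, and write $\pi_i$ and $\pi_{ij}$ for its coefficients on $y_i$ and $x_{ij}$. By Lemma 2, it suffices to find a point of $Q^\pi$ with the same $x$ as $v(z^+)$ and no larger $y$.

Call a pair $(a,j)$ *active* if the cell $j$ is live for $a$ and has a line $b$ with $\pi_{bj}\ne\pi_{aj}$. We consider three cases.

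**Case 1:** *at least $1/\beta$ lines $b\notin Z$ have $\pi_b\ne0$.* Starting from $v(z)$, vary the values of these lines within $[z,z+\beta]$. We stay in $Q$, and $\pi\cdot v$ covers a closed interval of length at least 1. So it takes an integer value.

**Case 2:** *there are at least $g/(2\beta^2)$ active pairs.* For each active pair, choose a line $b$ as in the definition. Shift an amount $\beta$ between $x^a_{aj}$ and $x^a_{bj}$, in the direction that increases $\pi\cdot v$. The resulting change $d$ in $v$ satisfies $\pi\cdot d\ge1/(2\beta)$.

By Lemma 7, both points $v(1)\pm d$ lie in $P(m,n)$. Put $w=(1-2\beta)v(z)+2\beta\,v(1)$. Then $w\pm2\beta d\in Q$, and so $w\in Q^\pi$ by (3). The line values of $w$ are at most $z+2\beta$, as required.

**Case 3:** *neither of the above holds.* We first build a new state. Let

$$Z'=Z\cup\{b\in B:\pi_b\ne0\},\qquad F'_a=F_a\cup\{j:(a,j)\text{ is active}\}.$$

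Call an intact cell of the old state *worn* if it is live for fewer than $g/2$ symbols. Obtain $G'$ from $G$ by deleting the following symbols.

1. Those that lie in more than $1/(4\beta^3)$ active pairs. There are at most $2\beta g$ of these.
2. The symbols of worn cells. A worn cell belongs to more than $g/2-1\ge g/4$ of the sets $F_a$, so there are at most $s/\beta^3$ such cells.
3. The symbols of intact cells $j$ that are not worn and whose lines $b,b'$ satisfy $\pi_{bj}\ne\pi_{b'j}$. Each such cell lies in at least $g/2$ active pairs, so there are at most $1/\beta^2$ of them.
4. The symbols of cells with both lines in $Z'$. There are at most $|Z'|^2\le s^2/\beta^2$ such cells.

Thus

$$g-|G'|\le2\beta g+L.\tag{5}$$

Since $z^+<1$, the set $G'$ is non-empty. We therefore have a state that meets the conditions for $h$. Denote its assignments by $\tilde x^a$.

Next, we split the new state. For $a\in G'$, the number $k_a=\pi_a+\sum_{i,j}\pi_{ij}\tilde x^a_{ij}$ is an integer. Indeed, whenever $\tilde x^a$ divides a client among several facilities, the corresponding coefficients of $\pi$ are equal. This follows from the definition of $F'_a$ for live cells, and from rules 2 and 3 for cells with symbol $a$.

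Let $\bar k$ be the average of $k_a$ over $G'$. Divide $G'$ into at most two non-empty parts, according to whether $k_a\le\lfloor\bar k\rfloor$. Restricting the new state to a part $G''$ gives another state, whose point with line value $\min\{1,z_h(|G''|)\}$ lies in $Q$ by induction. Since $\pi_b=0$ for $b\notin Z'$, the value of $\pi$ at that point is the average of $k_a$ over $G''$.

Combine these points with weights $|G''|/|G'|$. By (3), we obtain a point $w\in Q^\pi$. Its assignment is the average of $\tilde x^a$ over $G'$, and its line values are at most

$$(4h+1)\beta+2(2^{h+1}-1)L/|G'|.\tag{6}$$

Finally, we restore the original $x$. Let $\lambda=(1-2\beta)|G'|/g$. Define a point $u$ by requiring $\lambda w+(1-\lambda)u$ to agree with $v(z^+)$ on $x$ and on the symbols. Give $u$ the value 1 on $B\setminus Z$ and 0 on $Z$. We claim that $u\in R$.

The assignment equations hold automatically. After multiplication by $(1-\lambda)g$, the assignment of $u$ becomes

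$$\sum_{a\in G\setminus G'}x^a\ +\ \sum_{a\in G'}\big(x^a-(1-2\beta)\tilde x^a\big),\tag{7}$$

and its symbol values become 1 on $G\setminus G'$ and $2\beta$ on $G'$. For $a\in G'$, the $(a,j)$ entry of (7) is $0$, $2\beta(1-2\beta)$ or $2\beta$. For $a\in G\setminus G'$, it is $x^a_{aj}\le1$. So the constraints for the symbols hold. The entries for lines in $Z$ are zero.

It remains to check that the other line entries are non-negative. A term of (7) can have a negative entry only for a cell $j$ with symbol $a\in G'$ that was intact and now has one line in $Z'$. The entry of the term for $a$, on the other line, is then at least $-1/2$. By rule 2, this cell was live for at least $g/2$ symbols, and it is now live for none. Each of those symbols contributes $\beta$ to the same entry, and $\beta g/2\ge1/2$. This proves the claim.

By Lemma 7, $u\in P(m,n)\subseteq Q^\pi$. Hence $\lambda w+(1-\lambda)u\in Q^\pi$. This point vanishes on $Z$. By (5), we have $1-\lambda\le4\beta+L/g$. So, by (6), its other line values are at most

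$$(4h+1)\beta+2(2^{h+1}-1)L/g+4\beta+L/g\ =\ z^+.\qquad\square$$

**Theorem 4** *Let $N$ be sufficiently large, $\ell=\log_2N$ and $s=\lfloor\ell-9\log_2\ell\rfloor$. The instance of Subsection 5.2, which has $3N$ facilities, satisfies*

$$\mathrm{val}(\mathcal S^s)\le\mathrm{val}(\mathcal S_*^s)\le(1+22/\ell)\,N,\qquad\mathrm{val}(\mathcal M^1)=\mathrm{val}(P(m,n))=2N.$$

**Proof.** Apply Proposition 1 with $\beta=\ell^{-2}$, $h=s$, $G=A$, and $Z$ and all $F_a$ empty. Then $L\le3\ell^8$, so $z_s(N)\le5/\ell+6/\ell$. The resulting point uses only adjacent pairs, and costs at most $N+2N\,z_s(N)$. The equalities are Lemma 6. □

Other values of $m$ are handled by adding one or two facilities adjacent to no client. Theorems 3 and 4 together therefore give, for each fixed $\varepsilon<1$, the worst-case round counts $(1+o(1))\log_2m$ for $\mathcal S_*$ and $\Theta(\log m)$ for $\mathcal S$.

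## 6 Conclusion

The two kinds of disjunction are far from symmetric. A number of multiple-choice rounds that depends only on the desired accuracy replaces all split cuts on the facility variables. In contrast, replacing a single multiple-choice round can require essentially as many split rounds as it takes to spell out a facility in binary.

Several questions remain. First, Theorem 1 covers only splits on the facility variables, and we do not know whether the same rate holds for $\mathcal S_*^1$. Second, the instances in Theorems 2 and 4 are not metric, and it would be interesting to know the corresponding rates for metric costs. Third, the proof of Theorem 1 uses only one client at each step, namely the one that relies most on the support of the split. This might be worth testing as a branching rule.
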